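\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\T}{^\top}
\newcommand{\Qt}{\widetilde{\bb{Q}}}
\newcommand{\qt}{\widetilde{q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Toroidal approximation of a bivariate Gaussian Markov random field:
a proof by padding and tiling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian Markov random field (GMRF) is well defined when its precision matrix
is positive-definite. On a large lattice, this condition is much easier to check
if opposite sides are joined to form a torus. For a bivariate GMRF used in
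climate statistics, Molinaro and Furrer justified this substitution by showing
that the minimum eigenvalues of the two precision matrices differ by a quantity
that vanishes as the lattice grows. Their proof, like the one available from
Toeplitz theory, goes through the Fourier diagonalization of the toroidal
matrix. In this paper, we prove their theorem without computing any eigenvalue
or eigenvector. The proof consists of two test vectors: one minimizer is padded
with zeros, and another is repeated periodically. It also covers any number of
variables and neighborhoods of any finite order. Finally, by a separate
argument, we bound the rate of convergence with an optimal constant.
\end{abstract}

\section{Introduction}
Spatial dependence in lattice data is often modeled by a latent Gaussian Markov
random field (GMRF) whose sparse precision matrix depends on a parameter
$\bb{\theta}$; see \cite{RueHeld} for an overview. Both likelihood-based and
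Bayesian inference require the valid parameter space, that is, the set of
$\bb{\theta}$ for which the minimum eigenvalue of this matrix is positive.

For the bivariate model of Sain, Furrer and Cressie \cite{SFC}, no general
formula for this eigenvalue is known. Molinaro and Furrer \cite{MF} therefore
imposed toroidal boundary conditions, under which the spectrum is explicit.
Their main theorem states that the resulting error in the minimum eigenvalue
tends to zero as both sides of the lattice grow. The theorem can also be deduced
from Szeg\H{o}-type results for block-Toeplitz matrices \cite{Tilli,MT,BGS}.
Either way, one first identifies the common limit as the minimum of a function
of two frequencies, and then compares each matrix with that function.

The goal of this paper is to show that the limit need not be identified. We
compare the two families of matrices directly with each other. A torus contains
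every smaller rectangle, and a large rectangle can be tiled with unfolded copies
of a torus. These two observations, inserted into the Rayleigh quotient, are the
whole proof.

The paper is organized as follows. Section~\ref{sec:model} defines the two
matrices and writes down their quadratic forms. Section~\ref{sec:main} states
the theorem, relates our argument to the literature, and gives the proof.
Section~\ref{sec:rate}, which is not needed for that proof, bounds the rate of
convergence. Section~\ref{sec:discussion} describes some extensions.

\section{The Model and Its Quadratic Forms}
\label{sec:model}
Throughout, $\bb{\theta}=(\phi,\rho_{11},\rho_{12},\rho_{21},\rho_{22})\T\in\R^5$
is fixed and omitted from the notation. For a pair $\bb{n}=(n_1,n_2)$ of
positive integers, let $L_{\bb{n}}=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. An
\emph{edge} is an ordered pair $(s,s+e_j)$ of sites of $L_{\bb{n}}$, where
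$e_1=(1,0)$ and $e_2=(0,1)$. A \emph{wrap} is an ordered pair of sites of the
form $((n_1,i),(1,i))$ or $((i,n_2),(i,1))$. Adding the wraps to the edges turns
the rectangle into a torus.

List the sites with the first coordinate running fastest. Let $\bb{W}$ be the
matrix whose $(s,t)$ entry counts the edges from $s$ to $t$, and set
$\bb{T}(x,y,z)=x\bb{W}\T+y\bb{I}+z\bb{W}$. The precision matrix of \cite{MF} is
\begin{equation}
\label{eq:Q}
\bb{Q}_{\bb{n}}=
\begin{pmatrix}
\bb{T}(\rho_{11},1,\rho_{11}) & \bb{T}(\rho_{21},\phi,\rho_{12})\\
\bb{T}(\rho_{21},\phi,\rho_{12})\T & \bb{T}(\rho_{22},1,\rho_{22})
\end{pmatrix}.
\end{equation}
As in \cite{MF}, the scale parameters $\tau_1,\tau_2$ have been factored out;
Section~\ref{sec:discussion} restores them. The toroidal approximation
$\Qt_{\bb{n}}$ is given by the same formula, with $\bb{W}$ counting both edges
and wraps. We write $\bb{\Delta}_{\bb{n}}=\Qt_{\bb{n}}-\bb{Q}_{\bb{n}}$.

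Regard $\bb{x}\in\R^{2n_1n_2}$ as a field that assigns to each site $s$ the
values $\bb{x}_s\in\R^2$ of the two variables. With
\[
\bb{A}=\begin{pmatrix}1&\phi\\ \phi&1\end{pmatrix},\qquad
\bb{B}=\begin{pmatrix}\rho_{11}&\rho_{12}\\ \rho_{21}&\rho_{22}\end{pmatrix},
\]
the matrix \eqref{eq:Q} equals
$\bb{A}\otimes\bb{I}+\bb{B}\otimes\bb{W}+\bb{B}\T\otimes\bb{W}\T$. Hence
\begin{equation}
\label{eq:forms}
\bb{x}\T\bb{Q}_{\bb{n}}\bb{x}
=\sum_{s\in L_{\bb{n}}}\bb{x}_s\T\bb{A}\bb{x}_s
+2\sum_{\text{edges }(s,t)}\bb{x}_s\T\bb{B}\bb{x}_t,
\qquad
\bb{x}\T\bb{\Delta}_{\bb{n}}\bb{x}
=2\sum_{\text{wraps }(s,t)}\bb{x}_s\T\bb{B}\bb{x}_t.
\end{equation}

Let $q_{\bb{n}}$ and $\qt_{\bb{n}}$ be the minimum eigenvalues of
$\bb{Q}_{\bb{n}}$ and $\Qt_{\bb{n}}$, and let
\[
\mu=\inf_{\bb{n}}q_{\bb{n}}.
\]
This infimum is finite. Indeed, each row of $\bb{Q}_{\bb{n}}$ has at most ten
non-zero entries, each equal to $1$ or to a component of $\bb{\theta}$, and no
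eigenvalue exceeds the largest absolute row sum in modulus.

\section{The Main Result}
\label{sec:main}
We now prove the main theorem of \cite{MF}.

\begin{theorem}[Molinaro and Furrer]
\label{thm:main}
For every $\bb{\theta}\in\R^5$, both $q_{\bb{n}}$ and $\qt_{\bb{n}}$ tend to
$\mu$ as $n_1,n_2\to\infty$. In particular,
\[
\lim_{n_1,n_2\to\infty}\big\vert q_{\bb{n}}-\qt_{\bb{n}}\big\vert=0.
\]
\end{theorem}

No relation between $n_1$ and $n_2$ is assumed, and the matrices need not be
positive-definite. Before the proof, we explain what it removes from the earlier
arguments and what it owes to them.

\begin{remark}
\begin{enumerate}
\item The proof in \cite{MF} diagonalizes $\Qt_{\bb{n}}$ by the discrete Fourier
transform and bounds the entries of its eigenvectors. It shows that
$\qt_{\bb{n}}$ converges by a compactness and continuity argument (Lemma~3
there), uses the entrywise bound to control the boundary terms (Lemma~4), and
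embeds $\bb{Q}_{\bb{n}}$ in a torus with doubled sides (Lemma~6).

\item When the variables are ordered by site, $\bb{Q}_{\bb{n}}$ is a two-level
Toeplitz matrix with the $2\times2$ symbol
$\bb{A}+\sum_j(e^{\imath\omega_j}\bb{B}+e^{-\imath\omega_j}\bb{B}\T)$. The
convergence of the minimum eigenvalue to the infimum of the symbol's spectrum is
classical. It is treated in \cite{Tilli} for two levels and in \cite{MT} for
matrix-valued symbols; see \cite{BGS} for the general multilevel block theory.
Quoting it leaves the main work to the reference. Written out in full, this
route has four steps: diagonalize $\Qt_{\bb{n}}$, pass from the discrete
frequencies to all frequencies, and compare $q_{\bb{n}}$ with the symbol from
below and from above. Our proof has no counterpart of the first two steps, and
its two comparisons do not involve the symbol.

\item Neither of our test vectors is a new device. Padding with zeros is the
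principal submatrix argument of \cite[Lemma~6]{MF}. Cutting off a bounded
solution on a large box is the idea behind Sch'nol's theorem \cite{CFKS}, and
turning periodic states into trial states for a box is standard in mathematical
physics (see, e.g., \cite[Lemma~2.2]{YauYin}). Our contribution is the
observation that these two devices alone prove Theorem~\ref{thm:main}.
\end{enumerate}
\end{remark}

We use the Rayleigh principle: the minimum eigenvalue of a real symmetric matrix
$\bb{M}$ is the minimum of $\bb{x}\T\bb{M}\bb{x}/\Vert\bb{x}\Vert^2$ over
$\bb{x}\neq\bb{0}$.

\begin{lemma}[Padding]
\label{lem:pad}
If $m_1<n_1$ and $m_2<n_2$, then $q_{\bb{n}}\le q_{\bb{m}}$ and
$\qt_{\bb{n}}\le q_{\bb{m}}$.
\end{lemma}
\begin{proof}
Take a unit vector $\bb{v}$ on $L_{\bb{m}}$ with
$\bb{v}\T\bb{Q}_{\bb{m}}\bb{v}=q_{\bb{m}}$, and extend it by zeros to a unit
vector $\bb{x}$ on $L_{\bb{n}}$. Every wrap of $L_{\bb{n}}$, and every edge of
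$L_{\bb{n}}$ that is not an edge of $L_{\bb{m}}$, has an endpoint at which
$\bb{x}$ vanishes. Thus \eqref{eq:forms} gives
$\bb{x}\T\Qt_{\bb{n}}\bb{x}=\bb{x}\T\bb{Q}_{\bb{n}}\bb{x}=q_{\bb{m}}$.
\end{proof}

\begin{lemma}[Tiling]
\label{lem:tile}
For every $\bb{n}$, we have $\mu\le\qt_{\bb{n}}$.
\end{lemma}
\begin{proof}
Take a unit vector $\bb{u}$ on $L_{\bb{n}}$ with
$\bb{u}\T\Qt_{\bb{n}}\bb{u}=\qt_{\bb{n}}$. Place $k\times k$ copies of $\bb{u}$
side by side to obtain a vector $\bb{x}$ on $L_{k\bb{n}}$ with
$\Vert\bb{x}\Vert^2=k^2$. In \eqref{eq:forms}, the sites and edges inside each
copy contribute $\bb{u}\T\bb{Q}_{\bb{n}}\bb{u}$. The edges that lead from one
copy to the next in a given direction contribute the same terms as the wraps of
$L_{\bb{n}}$ in that direction. In each direction there are $k(k-1)$ pairs of
adjacent copies, so
\[
k^2\mu\;\le\;\bb{x}\T\bb{Q}_{k\bb{n}}\bb{x}
\;=\;k^2\,\bb{u}\T\bb{Q}_{\bb{n}}\bb{u}+k(k-1)\,\bb{u}\T\bb{\Delta}_{\bb{n}}\bb{u}
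\;=\;k^2\,\qt_{\bb{n}}-k\,\bb{u}\T\bb{\Delta}_{\bb{n}}\bb{u}.
\]
Divide by $k^2$ and let $k\to\infty$, keeping $\bb{n}$ and $\bb{u}$ fixed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\varepsilon>0$, choose $\bb{m}$ with $q_{\bb{m}}<\mu+\varepsilon$, and
let $n_1>m_1$ and $n_2>m_2$. By Lemma~\ref{lem:pad}, both $q_{\bb{n}}$ and
$\qt_{\bb{n}}$ are less than $\mu+\varepsilon$. Both are at least $\mu$, the
first by the definition of $\mu$ and the second by Lemma~\ref{lem:tile}.
\end{proof}

\begin{remark}
The boundary term $\bb{u}\T\bb{\Delta}_{\bb{n}}\bb{u}$ also appears in
\cite[Lemma~4]{MF}. There it must be shown to be small, which is why the entries
of $\bb{u}$ are needed. Tiling divides it by an arbitrarily large $k$, so its
size is irrelevant.
\end{remark}

\section{A Bound on the Rate of Convergence}
\label{sec:rate}
The simulations in \cite[Section~4]{MF} indicate an error of order $1/(n_1n_2)$
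on square lattices. In this section, we prove the corresponding upper bound. We
average over all translates of a sine-shaped window. This is a form of IMS
localization \cite{CFKS}, and such windows are used for the pseudospectra of
band operators in \cite{CCL,CLS}. Below, $\Vert\bb{B}\Vert$ is the spectral norm.

\begin{theorem}
\label{thm:rate}
For every $\bb{\theta}\in\R^5$ and all $n_1,n_2\ge2$, both $q_{\bb{n}}$ and
$\qt_{\bb{n}}$ lie in $[\mu,\mu+\eta_{\bb{n}}]$, where
\[
\eta_{\bb{n}}=\pi^2\,\Vert\bb{B}\Vert\left(\frac1{n_1^2}+\frac1{n_2^2}\right).
\]
In particular, $\vert q_{\bb{n}}-\qt_{\bb{n}}\vert\le\eta_{\bb{n}}$.
\end{theorem}
\begin{proof}
Let $\bb{m}=(n_1-1,n_2-1)$. By Lemmas~\ref{lem:pad} and~\ref{lem:tile}, it
suffices to show that $q_{\bb{m}}\le\mu+\eta_{\bb{n}}$. For a finitely supported
field $\bb{x}\colon\Z^2\to\R^2$, set
\[
b_j(\bb{x})=\sum_{s}\bb{x}_s\T\bb{B}\bb{x}_{s+e_j},\qquad
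E(\bb{x})=\sum_s\bb{x}_s\T\bb{A}\bb{x}_s+2b_1(\bb{x})+2b_2(\bb{x}).
\]
The form $E$ is translation invariant, and on fields supported in any
$L_{\bb{\ell}}$ it is the quadratic form of $\bb{Q}_{\bb{\ell}}$. Hence $\mu$ is
the infimum of $E(\bb{x})$ over finitely supported $\bb{x}$ of unit norm. Fix
such an $\bb{x}$. By the Cauchy--Schwarz inequality,
$\vert b_j(\bb{x})\vert\le\Vert\bb{B}\Vert$.

Let $w_s=c\sin(\pi s_1/n_1)\sin(\pi s_2/n_2)$ on $L_{\bb{m}}$ and $w_s=0$
elsewhere, with $c$ chosen so that $\sum_sw_s^2=1$. The sines vanish at $s_j=0$
and $s_j=n_j$, so $w_{s-e_j}+w_{s+e_j}=2\cos(\pi/n_j)\,w_s$ for all
$s\in L_{\bb{m}}$. Multiplying by $w_s$ and summing, we obtain
$\sum_sw_sw_{s+e_j}=\cos(\pi/n_j)$.

For $a\in\Z^2$, the field $\bb{y}^a_s=w_s\,\bb{x}_{s+a}$ is supported in
$L_{\bb{m}}$, so $q_{\bb{m}}\Vert\bb{y}^a\Vert^2\le E(\bb{y}^a)$. We sum these
inequalities over $a$. The squared norms add up to $1$, the terms in $\bb{A}$
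add up to those of $\bb{x}$, and
$\sum_ab_j(\bb{y}^a)=\cos(\pi/n_j)\,b_j(\bb{x})$. Since
$0\le2(1-\cos t)\le t^2$, it follows that
\[
q_{\bb{m}}\le E(\bb{x})-2\sum_{j=1}^2\big(1-\cos(\pi/n_j)\big)\,b_j(\bb{x})
\le E(\bb{x})+\eta_{\bb{n}}.
\]
Taking the infimum over $\bb{x}$ completes the proof.
\end{proof}

\begin{example}
The constant $\pi^2$ cannot be lowered. Let $\phi=\rho_{12}=\rho_{21}=0$ and
$\rho_{11}=\rho_{22}=-\rho$ with $\rho>0$, so that $\Vert\bb{B}\Vert=\rho$. The
largest adjacency eigenvalue is $2\cos(\pi/(\ell+1))$ for a path on $\ell$
vertices and $2$ for a cycle. Therefore
\[
q_{\bb{n}}=1-2\rho\sum_{j=1}^2\cos\frac{\pi}{n_j+1},\qquad
\qt_{\bb{n}}=1-4\rho,
\]
and $(q_{\bb{n}}-\qt_{\bb{n}})/\eta_{\bb{n}}\to1$ as $n_1,n_2\to\infty$.
\end{example}

\section{Discussion and Outlook}
\label{sec:discussion}
We have derived the theorem of Molinaro and Furrer from two evaluations of a
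Rayleigh quotient. Their explicit spectrum of $\Qt_{\bb{n}}$ is what makes the
approximation fast in practice, but it is not needed to justify it.
Lemma~\ref{lem:pad} also gives $\qt_{(n_1+1,n_2+1)}\le q_{(n_1,n_2)}$. A
parameter that is valid on the torus with one extra row and column is thus
always valid on the original lattice, which rules out the false positives
considered in \cite[Remark~7]{MF}.

Our arguments apply to any real symmetric $p\times p$ matrix $\bb{A}$ and any
real $p\times p$ matrix $\bb{B}$, with $5p$ in place of ten in the row count.
Theorems~\ref{thm:main} and~\ref{thm:rate} therefore hold for $p$-variate
fields. They also hold with the scale parameters included in both precision
matrices, as this replaces $\bb{A}$ and $\bb{B}$ by $\bb{D}\bb{A}\bb{D}$ and
$\bb{D}\bb{B}\bb{D}$, where $\bb{D}=\operatorname{diag}(1/\tau_1,1/\tau_2)$.

Neighborhoods of higher order were raised as a question in \cite{MF}. Consider
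the form $\sum_{s,h}\bb{x}_s\T\bb{B}_h\bb{x}_{s+h}$ with
$\vert h_1\vert,\vert h_2\vert\le r$ and $\bb{B}_{-h}=\bb{B}_h\T$. On the
rectangle, terms with $s+h\notin L_{\bb{n}}$ are dropped; on the torus, $s+h$ is
reduced modulo $\bb{n}$. The row sums remain bounded, and Lemma~\ref{lem:pad}
holds once $n_j\ge m_j+r$ for $j=1,2$. In Lemma~\ref{lem:tile}, if
$n_1,n_2\ge r$, each term of the toroidal form occurs between $(k-1)^2$ and
$k^2$ times, so the limit $k\to\infty$ is unchanged. Hence
Theorem~\ref{thm:main} holds for these fields as well.

\end{document}
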